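\documentclass[11pt,parskip=half,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\dg}{dag}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\begin{document}
\title{Both Sides of Redundancy Are Unavoidable\\ in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To reach the expressivity of the Weisfeiler-Leman algorithm, a message passing neural network may encode the same vertex exponentially often and use a computation graph of quadratic size. Neighborhood trees, path trees and graph rewiring have been proposed to remove this redundancy and the oversquashing attributed to it. We prove that, in the worst case, no such method can do much better without losing expressivity. Our model admits every isomorphism-invariant computation tree built from the graph structure, with arbitrary virtual nodes, structural encodings and aggregation functions, and with unlimited preprocessing. We construct $n$-vertex graphs of bounded degree and logarithmic diameter with the following property. Every tree that matches the Weisfeiler-Leman algorithm on binary vertex features contains some vertex $2^{\Omega(n/\log^4 n)}$ times, and it cannot be merged into a DAG with fewer than $n^2/\polylog n$ nodes. Moreover, every network on a DAG of polynomial size separates some distinguishable inputs by at most a $2^{-n/\polylog n}$ fraction of its total sensitivity. Standard message passing nearly attains all three bounds at once.
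\end{abstract}

\section{Introduction}
Message passing neural networks (MPNNs) can distinguish the same graphs as the Weisfeiler-Leman (WL) algorithm~\cite{xu,morris}. They do so by encoding unfolding trees, in which a vertex appears once for every walk that leads to it. These repetitions have been linked to \emph{oversquashing}, the vanishing influence of relevant input on an embedding~\cite{alon,chen}. Several architectures therefore replace unfolding trees by smaller trees~\cite{chen,michel} or send messages along a rewired graph~\cite{topping}.

Bause et al.~\cite{bause} gave this program a general form. They view a graph neural network (GNN) as a canonization procedure for trees derived from the graph, and they separate two costs. \emph{Information redundancy} is the repetition of vertices in the trees. \emph{Computational redundancy} is the repetition of work, which they reduce by merging the trees into a directed acyclic graph (DAG). They conjecture that their pruned neighborhood trees are more expressive than WL on the graph level, and they leave open how the two costs can be balanced against expressivity.

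A counterexample for one family of trees would not settle the latter question, since a different family might succeed. We therefore ask whether \emph{any} choice of trees retains the expressivity of WL with substantially less information redundancy, a substantially smaller DAG, or substantially less oversquashing.

\paragraph{Our contribution.}
We answer all three questions in the negative (Theorem~\ref{thm:main}). We assume only that the trees are determined by the structure of the graph and respect its automorphisms. They need not follow its edges, and they may be tailored to the individual graph at any computational cost. Nevertheless, on suitable graphs of bounded degree, matching WL requires information redundancy $2^{\tilde\Omega(n)}$ and a DAG with $\tilde\Omega(n^2)$ nodes. In addition, no DAG of polynomial size avoids exponential oversquashing, however its edges are weighted. Here $\tilde\Omega$ hides factors polylogarithmic in $n$. Up to such factors, the bounds are attained by unfolding trees.

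The main difficulty is the unlimited preprocessing, since a tree built for one known pair of inputs may distinguish them easily. We use a single graph on which the \emph{features} choose among exponentially many systems of parity equations. For a random choice, every subtree of a small invariant tree is sensitive to few variables. This reduces the three statements to games on linear circuits, for which we construct hard instances.

\section{Related Work}
\begin{table}[tb]
\centering\small
\caption{Costs on the graphs of Theorem~\ref{thm:main}. The relative gap is the smallest output distance of two WL-distinguishable inputs, divided by the total sensitivity. The starred bound concerns DAGs of polynomial size. The first three rows are justified in Section~\ref{sec:tight}.}
\label{tab:costs}
\begin{tabular}{lcccc}
\toprule
\textbf{Method} & \textbf{Redundancy} & \textbf{DAG nodes} & \textbf{Relative gap} & \textbf{Matches WL}\\
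\midrule
Unfolding trees & $2^{O(n)}$ & $O(n^2)$ & $\ge 2^{-O(n)}$ & yes\\
$k$-NTs, $k$ fixed & $n^{O(1)}$ & $O(n^2)$ & $0$ & no\\
Group averaging & $2^{O(n)}$ & $2^{O(n)}$ & $\ge 1/n$ & yes\\
\midrule
Any invariant tree & $2^{\tilde\Omega(n)}$ & $\tilde\Omega(n^2)$ & $\le 2^{-\tilde\Omega(n)}$\,$^*$ & assumed\\
\bottomrule
\end{tabular}
\end{table}

RFGNN~\cite{chen} and PathNN~\cite{michel} aggregate along paths. The $k$-redundant neighborhood trees ($k$-NTs) of~\cite{bause} keep a node only if its depth exceeds the graph distance of its vertex from the root vertex by at most $k$. Sensitivity analyses of oversquashing~\cite{topping,digiovanni} treat a given propagation graph, whereas our bound holds for the best possible one. Lower bounds for GNNs in~\cite{loukas,aamand} concern communication capacity, message length and the number of neurons. We leave these resources unbounded. Table~\ref{tab:costs} summarizes the comparison.

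Our graphs use the parity gadgets of Cai, F\"urer and Immerman~\cite{cfi}. F\"urer~\cite{furer} and Berkholz and Nordstr\"om~\cite{bn} used parity constraints to prove that higher-dimensional WL needs many iterations. Those results concern a fixed algorithm. Our trees are instead formulas that are invariant under a permutation group. For the full symmetric group acting on the vertices of an input graph, there is an extensive theory of such formulas and circuits~\cite{ad,dps}, recently applied to neural networks~\cite{cost}. It transfers to our setting if features on a subdivided complete graph encode the input. However, that graph has only $2^{O(\sqrt n\log n)}$ automorphisms, which limits the attainable redundancy bound to the same quantity.

Technically closest are the lower bounds for invariant formulas by Rossman~\cite{rossman} and He and Rossman~\cite{hr}. For unbounded depth they are polynomial and quasi-polynomial, respectively. From these works we take the idea of bounding the size of a tree by the orbits of its subtrees. Dawar, Richerby and Rossman~\cite{drr} and Pago~\cite{pago} analyze stabilizers and supports under the same group of gadget flips that we use. Their work shows that small invariant objects can have large supports, which is the obstacle that our random choice removes.

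Several further tools come from other areas. Eliminating wide objects by choosing one of two copies of each variable is standard in proof complexity~\cite{bensasson}, and our adversaries are Duplicator strategies as in~\cite{atserias}. Section~\ref{sec:info} combines edges at all length scales~\cite{egs} with closure and unique-neighbor arguments~\cite{ahi}. It is a linear-algebraic analogue of the pebbling bound of~\cite{ptc}. Section~\ref{sec:comp} uses a random route against a fixed schedule, as Eppstein~\cite{eppstein} does for shortest path relaxation. The halving argument in Section~\ref{sec:squash} is related to pebbling arguments for monotone switching networks~\cite{potechin}.

\section{Preliminaries}
This section fixes the model and the three quantities that we bound.

\paragraph{Graphs and Weisfeiler-Leman.}
Let $G$ be an undirected graph with $n$ vertices and automorphism group $\Aut(G)$. A \emph{feature map} is a function $\mu\colon V(G)\to\{0,1\}$. Allowing more feature values would only make the task of a network harder. The WL algorithm starts from the coloring $\mu$ and repeatedly refines the color of each vertex by the multiset of colors of its neighbors. It \emph{distinguishes} $\mu_0$ and $\mu_1$ if, in the stable coloring of the disjoint union of $(G,\mu_0)$ and $(G,\mu_1)$, some color has different frequencies in the two parts. The color of $v$ after $i$ rounds corresponds to the isomorphism type of its unfolding tree of height $i$, and $2n$ rounds suffice.

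\paragraph{Computation trees.}
The following definition extends the trees of~\cite{bause}.

\begin{definition}[Invariant Computation Tree]
A \emph{computation tree} $T$ for $G$ is a finite, unordered, rooted tree with arbitrary labels $\lambda$ on its nodes and edges and a map $\phi\colon V(T)\to V(G)\cup\{\bot\}$. Nodes with $\phi(t)=\bot$ are \emph{virtual}. For $\gamma\in\Aut(G)$, let $\gamma T$ arise from $T$ by replacing $\phi$ with $\gamma\circ\phi$. For a feature map $\mu$, let $T[\mu]$ arise by replacing $\phi$ with $\mu\circ\phi$. In both cases $\bot$ is left unchanged. We call $T$
\begin{itemize}
\item \emph{invariant} if $\gamma T\simeq T$ for all $\gamma\in\Aut(G)$, and
\item \emph{WL-expressive} if $T[\mu_0]\not\simeq T[\mu_1]$ whenever WL distinguishes $\mu_0$ and $\mu_1$.
\end{itemize}
\end{definition}

If a method assigns a tree to each vertex in an isomorphism-invariant way, joining these trees by a virtual root for the readout gives an invariant tree. This covers unfolding, neighborhood and path trees. Unrolling their layers also covers higher-order GNNs, subgraph GNNs and graph transformers, with any deterministic invariant rewiring. Invariant structural or positional encodings are part of $\lambda$.

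\paragraph{Redundancy.}
The information redundancy of $T$ is $\red(T)=\max_{v\in V(G)}|\phi^{-1}(v)|$. The \emph{type} of a node is the isomorphism class of its subtree, including $\lambda$ and $\phi$. We write $\dg(T)$ for the number of types. Every DAG that unfolds to $T$ has at least $\dg(T)$ nodes. Merging by feature values, also considered in~\cite{bause}, gives no further saving when the features are pairwise distinct.

\paragraph{Networks and sensitivity.}
A \emph{network} on $T$ has one function $f_\lambda$ for each node label, with values in a normed space. It computes
\[
x_\mu(t)=f_{\lambda(t)}\bigl(\mu(\phi(t)),\ \ms{(\lambda(t't),x_\mu(t'))\mid t'\text{ is a child of }t}\bigr),
\]
and $\out(\mu)$ is the value at the root. A \emph{weighting} $p$ assigns a nonnegative number to each edge label. The network \emph{obeys} $p$ if each of its functions $f$ satisfies
\begin{equation}\label{eq:lip}
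\bigl\|f(a,\ms{(\lambda_i,y_i)}_i)-f(a',\ms{(\lambda_i,y'_i)}_i)\bigr\|\le \mathbf 1[a\ne a']+\sum_i p(\lambda_i)\,\|y_i-y_i'\|
\end{equation}
for all arguments that occur. The \emph{influence} $\omega(t)$ of a node is the product of the weights on its path to the root. The \emph{total sensitivity} $Z(T,p)$ is the sum of $\omega(t)$ over all non-virtual nodes. It is the usual chain rule bound on the effect of the features on the output.

For $p\equiv1$, it counts the non-virtual nodes, like the denominator of the relative influence in~\cite[Appendix~B]{bause}. If the weights of the children of each node sum to at most one, as for mean aggregation with nonexpansive layers, then each level of $T$ contributes at most one. In this case $Z(T,p)\le\dg(T)$.

\section{Limits of Non-Redundant Graph Neural Networks}
We first state the main result. We then reduce it to games on parity equations, prove its three parts in turn, and show that they are nearly tight.

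\begin{theorem}\label{thm:main}
There is an infinite family of connected graphs $G$ of bounded degree and diameter $O(\log n)$ such that every invariant computation tree $T$ for $G$ satisfies the following.
\begin{enumerate}
\item If $T$ is WL-expressive, then $\red(T)\ge 2^{\Omega(n/\log^4n)}$.
\item If $T$ is WL-expressive, then $\dg(T)\ge\tilde\Omega(n^2)$.
\item Let $c$ be a constant and $\dg(T)\le n^c$. For every weighting $p$ there are feature maps $\mu_0,\mu_1$, distinguished by WL, such that every network obeying $p$ satisfies
\[
\|\out(\mu_0)-\out(\mu_1)\|\le 2^{-\tilde\Omega(n)}\cdot Z(T,p).
\]
\end{enumerate}
The implied constants are absolute, except that in Part~3 they depend on $c$.
\end{theorem}

\subsection{From Computation Trees to Parity Equations}\label{sec:reduction}

\paragraph{The graphs.}
A \emph{template} $H$ consists of a set $X$ of variables and a family of nonempty subsets of $X$ of size at most three, called \emph{scopes}. The graph $G(H)$ has
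\begin{itemize}
\item a \emph{value vertex} $(x,\kappa,a)$ for each $x\in X$, copy $\kappa\in\{0,1\}$ and value $a\in\F$, and
\item a \emph{check vertex} $(S,\kappa,a)$ for each scope $S$ and all $\kappa\in\{0,1\}^S$ and $a\in\F^S$. Its neighbors are the vertices $(x,\kappa_x,a_x)$ with $x\in S$.
\end{itemize}
If every variable is in $O(1)$ scopes, then $G(H)$ has bounded degree and $\Theta(|X|)$ vertices. The abelian group $\Gamma=\F^{X\times\{0,1\}}$ acts on $G(H)$ by automorphisms: in every vertex, $\gamma$ adds $\gamma_{x,\kappa}$ to the value given to copy $\kappa$ of $x$.

Sections~\ref{sec:info} and~\ref{sec:comp} construct templates $H_1$ and $H_2$ with $\Theta(N\log^2N)$ and $\Theta(M\log^{12}M)$ variables, for all large powers of two $N$ and $M$. We choose $N$ and $M$ so that these sizes agree up to a constant factor. Let $H$ be the disjoint union of $H_1$ and $H_2$, together with the edges of a balanced binary tree on all variables as additional scopes. The graph of Theorem~\ref{thm:main} is $G=G(H)$. The additional scopes make it connected with diameter $O(\log n)$ and play no other role.

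\paragraph{The features.}
A \emph{circuit} on $H$ is an ordered set of variables, called \emph{gates}. Each gate $x$ has a set $P(x)$ of at most two earlier gates, and $\{x\}\cup P(x)$ must be a scope. One gate $o$ is the \emph{output}. We require that $P(o)\neq\emptyset$ and that $\{o\}$ is a scope. For $\beta\in\F$, the system $\Phi_\beta$ consists of the equations
\[
x=\sum_{y\in P(x)}y\quad\text{for all gates }x,\qquad\text{and}\qquad o=\beta .
\]
These equations have distinct scopes. The system $\Phi_1$ is unsatisfiable, and $\Phi_0$ is its homogeneous version.

A \emph{selector} $\sigma\in\{0,1\}^X$ picks one copy of each variable. A circuit and a selector define two feature maps $\mu_0$ and $\mu_1$. The map $\mu_\beta$ gives feature $1$ to the check vertex $(S,\sigma|_S,a)$ if $S$ is the scope of an equation of $\Phi_\beta$ and $a$ satisfies that equation. All other vertices get feature $0$. Thus $\mu_0$ and $\mu_1$ differ at only two vertices.

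\begin{lemma}\label{lem:wl}
For every circuit and selector, WL distinguishes $\mu_0$ and $\mu_1$.
\end{lemma}
\begin{proof}
Let $U_0=\emptyset$. Let $U_{i+1}$ consist of all neighbors of those vertices that have feature $1$ and at most one neighbor outside $U_i$. These sets increase to a limit $U$. In the disjoint union of $(G,\mu_0)$ and $(G,\mu_1)$, each $U_i$ is a union of stable color classes, by induction on $i$. It therefore suffices to show that $|U|$ differs between the two parts.

For both feature maps, induction over the gates shows that $U$ contains $(x,\sigma_x,0)$ for every gate $x$. For $\mu_0$ it contains nothing else, because no solution of a homogeneous equation has exactly one nonzero entry. For $\mu_1$ it also contains $(o,\sigma_o,1)$.
\end{proof}

\paragraph{Supports.}
For $\gamma\in\Gamma$, let $\gamma^\sigma=(\gamma_{x,\sigma_x})_{x\in X}\in\F^X$ be its restriction to the selected copies. Suppose $\Gamma$ acts on a finite set $\mathcal O$, and let $\Gamma_w$ be the stabilizer of $w\in\mathcal O$. The \emph{support} $Q_\sigma(w)$ is the set of variables whose unit vector does not belong to the subspace $\Gamma_w^\sigma=\{\gamma^\sigma\mid\gamma\in\Gamma_w\}$. Adding unit vectors gives
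\begin{equation}\label{eq:support}
\text{every vector in $\F^X$ that vanishes on $Q_\sigma(w)$ belongs to $\Gamma_w^\sigma$.}
\end{equation}
Since $\Gamma$ is abelian, stabilizers and supports are constant on orbits.

\begin{lemma}\label{lem:support}
For a uniformly random selector, the probability that $|Q_\sigma(w)|\ge b$ for some $w\in\mathcal O$ is at most $|\mathcal O|\,2^{-b/2}$.
\end{lemma}
\begin{proof}
A variable $x$ is in $Q_\sigma(w)$ exactly if some vector of the annihilator $(\Gamma_w^\sigma)^\perp$ has a one at $x$. The vectors of this annihilator therefore have average Hamming weight $|Q_\sigma(w)|/2$. So if $|Q_\sigma(w)|\ge b$, then $\Gamma_w^\perp\subseteq\F^{X\times\{0,1\}}$ contains a vector of weight at least $b/2$ whose ones all lie at selected copies. For a fixed vector of this weight, this has probability at most $2^{-b/2}$. The space $\Gamma_w^\perp$ does not depend on $\sigma$, and its cardinality $|\Gamma|/|\Gamma_w|$ is the size of the orbit of $w$. Summing over all orbits proves the claim.
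\end{proof}

If $T$ is invariant, then $\Gamma$ permutes its types. The \emph{trace} of a node $t$ is the sequence of supports of the types on the path from the root to $t$.

\paragraph{Adversaries.}
Fix a circuit. An \emph{adversary} maps each finite sequence $(Q_1,\dots,Q_i)$ of subsets of $X$ to an assignment $\alpha_i\colon Q_i\to\F$. This assignment must agree on $Q_{i-1}\cap Q_i$ with the assignment $\alpha_{i-1}$ given to $(Q_1,\dots,Q_{i-1})$. The adversary \emph{fails} on the sequence if $\alpha_i$ violates an equation of $\Phi_1$ whose scope is contained in $Q_i$. Our adversaries assign $0$ to all variables that are not gates. Where we do not specify them, they keep previous values and assign $0$ to new variables.

\begin{lemma}\label{lem:match}
Fix an invariant tree $T$, a circuit, a selector and an adversary. Let $\mathcal B$ be the set of non-virtual nodes on whose trace the adversary fails. If $\mathcal B=\emptyset$, then $T[\mu_0]\simeq T[\mu_1]$. In general, every network obeying $p$ satisfies
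\[
\|\out(\mu_0)-\out(\mu_1)\|\le\sum_{t\in\mathcal B}\omega(t).
\]
\end{lemma}
\begin{proof}
Write $w_t$ for the type of $t$ and $\alpha_t$ for the answer to its trace. From the root downwards, we construct an automorphism $\psi$ of the rooted tree that preserves $\lambda$, together with elements $\gamma_t\in\Gamma$, such that
\begin{equation}\label{eq:inv}
w_{\psi(t)}=\gamma_t w_t\qquad\text{and}\qquad \gamma_t^\sigma=\alpha_t\ \text{ on }Q_\sigma(w_t).
\end{equation}
The type of the root is fixed by $\Gamma$. Its support is thus empty, and we take $\gamma_t=0$ there.

Suppose $\psi(t)$ and $\gamma_t$ are defined. Let $\mathcal M$ be the multiset of pairs (edge label, type) of the children of $t$. It is invariant under $\Gamma_{w_t}$, and the corresponding multiset of $\psi(t)$ is $\gamma_t\mathcal M$. Consider one $\Gamma_{w_t}$-orbit $\mathcal M'$ in $\mathcal M$, with its multiplicities. All children in $\mathcal M'$ have the same support $Q'$, and hence the same answer $\alpha'$.

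Take the vector that equals $\alpha'+\gamma_t^\sigma$ on $Q'$ and is zero elsewhere. It vanishes on $Q_\sigma(w_t)$, because $\alpha'$ and $\alpha_t$ agree on their common domain. By Eq.~\eqref{eq:support}, it equals $\eta^\sigma$ for some $\eta\in\Gamma_{w_t}$. Then $\gamma'=\gamma_t+\eta$ satisfies $(\gamma')^\sigma=\alpha'$ on $Q'$, and $\gamma'\mathcal M'=\gamma_t\mathcal M'$. We can therefore map the children of $t$ in $\mathcal M'$ bijectively to the children of $\psi(t)$ in $\gamma_t\mathcal M'$, preserving edge labels, so that Eq.~\eqref{eq:inv} holds with $\gamma'$. Doing this for every orbit completes the construction.

By Eq.~\eqref{eq:inv}, $\psi$ preserves virtual nodes. Let $t\notin\mathcal B$ represent a vertex $v$, so that $\psi(t)$ represents $\gamma_tv$. We claim that $\mu_0(v)=\mu_1(\gamma_tv)$. Both sides are $0$ unless $v=(S,\sigma|_S,a)$ for the scope $S$ of an equation. In that case, every element of $\Gamma_{w_t}$ fixes $v$ and thus vanishes at the selected copies of the variables in $S$. Hence $S\subseteq Q_\sigma(w_t)$ and $\gamma_tv=(S,\sigma|_S,a+\alpha_t|_S)$. Since $t\notin\mathcal B$, the assignment $\alpha_t|_S$ solves the equation of $\Phi_1$. So $a$ solves the homogeneous equation if and only if $a+\alpha_t|_S$ solves the equation of $\Phi_1$. This proves the claim.

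If $\mathcal B=\emptyset$, then $\psi$ is an isomorphism from $T[\mu_0]$ to $T[\mu_1]$. The inequality follows by applying Eq.~\eqref{eq:lip} to $x_{\mu_0}(t)$ and $x_{\mu_1}(\psi(t))$, from the leaves upwards.
\end{proof}

\subsection{Information Redundancy}\label{sec:info}
For Part~1 we need a circuit whose inconsistency can be hidden until almost linearly many variables have been inspected. Changing one variable can violate every equation that uses it, so the adversary must be able to repair many equations without reaching the inputs of the circuit.

\paragraph{Equations at all scales.}
Let $N=2^\ell$, $d=3\ell$, $\delta=2^{-8}$ and $\Delta=1+d(\ell+1)$. We use variables $x_1,\dots,x_{2N}$ and identify them with their indices. For $N<s\le2N$ and each \emph{scale} $j\in\{0,\dots,\ell\}$, let
\[
I(s,j)=\{s-2^j,\dots,s-1\}.
\]
The equation $E_s$ states that $x_s$ is the sum of the variables in $d(\ell+1)$ \emph{slots}. There are $d$ slots of each scale $j$, and each of them contains a variable from $I(s,j)$. Repetitions are allowed.

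For a set $C$ of equation indices, let $W(C)$ consist of $C$ and the contents of all slots of these equations. Thus $|W(C)|\le\Delta|C|$. An interval $I$ is \emph{light} in a set $F$ if $|I\cap F|\le\delta|I|$. We say that $F$ \emph{threatens} $s$ if, for some $j$, the interval $I(s,j)$ is light in $F$ and yet at least $d/2$ slots of $E_s$ of scale $j$ contain elements of $F$.

\begin{lemma}\label{lem:random}
For large $N$, the slots can be filled so that the following hold.
\begin{enumerate}
\item[(a)] In every nonempty sequence $s_1,\dots,s_r$ of distinct equation indices, fewer than $r/2$ terms $s_i$ are threatened by $W(\{s_1,\dots,s_{i-1}\})$.
\item[(b)] Let $C\ne\emptyset$, and for each $s\in C$ let $I(s,j(s))$ be light in $W(C)$. Then for some $s\in C$, more than $d/2$ slots of $E_s$ of scale $j(s)$ are \emph{private}. This means that their content is neither in $C$ nor in any other slot of an equation from $C$.
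\end{enumerate}
\end{lemma}
A random filling has these properties, as shown in Appendix~\ref{app:random}. We fix such a filling.

\begin{lemma}\label{lem:repair}
Let $q=\lfloor\delta N/(10\Delta)\rfloor$. Suppose that at most $q$ equation indices are requested, one after another. We can maintain a vector $x\in\F^{2N}$ with $x_1=\dots=x_N=0$ and $x_{2N}=1$ that has the following property. Once a request for $s$ has been processed, $x$ satisfies $E_s$ and its entries in $W(\{s\})$ never change again.
\end{lemma}
\begin{proof}
We maintain a list $C$ containing all requested indices. Between requests, $x$ satisfies the equations in $C$, and $W(C)$ threatens no index outside $C$. Later requests do not change entries in $W(C)$. Initially $C$ is empty and $x_{2N}$ is the only nonzero entry.

\emph{Extending the list.} We append the requested index if it is new. Then we keep appending new indices that are threatened by the variables of the current list, until none is left. Call the result $C'$ and put $F=W(C')$. At most $q$ terms of $C'$ were not threatened when they were appended. By Lemma~\ref{lem:random}(a), $|C'|<2q$, and so $|F|\le\delta N/5$.

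For $s\in C'\setminus C$, the interval $I(s,\ell)$ is light in $F$, whereas $I(s,0)\subseteq F$ is not. Let $j(s)\ge1$ be the least scale at which $I(s,j(s))$ is light in $F$. By minimality,
\begin{equation}\label{eq:dense}
|I(s,j(s))\cap F|>\tfrac{\delta}{2}\,|I(s,j(s))| .
\end{equation}

\emph{Repairing the new equations.} Let $B\subseteq C'\setminus C$ be nonempty. Since $W(B)\subseteq F$, Lemma~\ref{lem:random}(b) gives an $s\in B$ with more than $d/2$ slots of scale $j(s)$ that are private within $B$. The interval $I(s,j(s))$ is also light in $W(C)$, and $W(C)$ does not threaten $s$. So fewer than $d/2$ slots of this scale contain elements of $W(C)$. Consequently, some variable $\pi(s)\in I(s,j(s))\setminus W(C)$ occurs exactly once in $E_s$ and in no other equation from $B$.

Starting with $B=C'\setminus C$, we repeatedly remove such an index $s$. We then process the indices in reverse order of removal, flipping $\pi(s)$ if $E_s$ is violated. No flip affects an equation from $C$ or one processed earlier. At the end, all equations from $C'$ hold.

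\emph{The fixed entries are not flipped.} The variable $x_{2N}$ occurs in no slot, so it is never flipped. Let $m$ be the least index among $2N$ and all variables flipped so far. We claim that $\{m,\dots,2N-1\}$ is always covered by intervals in which $F$ has density greater than $\delta/2$. Indeed, all entries below $m$ are zero, so a violated equation $E_s$ has $s\ge m$. If $\pi(s)<m$, then $I(s,j(s))$ covers $\{\pi(s),\dots,m-1\}$, and it is dense by Eq.~\eqref{eq:dense}. Earlier intervals remain dense because $F$ only grows.

In a minimal subcover, no point lies in three intervals. Therefore
\[
2N-m\le\tfrac2\delta\cdot2|F|\le\tfrac45N ,
\]
and none of $x_1,\dots,x_N$ is ever flipped.
\end{proof}

\paragraph{The template $H_1$.}
We turn the equations into a circuit. The gates $x_1,\dots,x_N$ have no predecessors. Each $x_i$ starts a chain of copy gates, one for each slot that contains it. For each $E_s$, a chain of partial sums adds up the copies belonging to its slots, and the last gate of this chain is $x_s$. The output is $x_{2N}$. The template $H_1$ consists of the gates and scopes of this circuit. It has $\Theta(N\log^2N)$ variables, each in at most three scopes.

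Lemma~\ref{lem:repair} yields an adversary that does not fail as long as $|Q_1\cup\dots\cup Q_i|\le q$. We extend the maintained vector to the copies and the proper partial sums by evaluating them. Then every equation of $\Phi_1$ holds, except possibly the last addition for an index $s>N$, which is equivalent to $E_s$. When such an $x_s$, one of its copies, or a partial sum of $E_s$ first appears, the adversary requests $s$ before answering. The value of this gate depends only on entries in $W(\{s\})$, so it never changes afterwards. The remaining gates are always zero. Finally, the last addition for $s$ involves $x_s$, so it holds whenever its scope is inspected.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~1]
Let $\mathcal O$ be the set of type sequences of paths from the root to non-virtual nodes. Then $|\mathcal O|\le n\red(T)$, and $\Gamma$ acts on $\mathcal O$ because $T$ is invariant. The stabilizer of a sequence is contained in the stabilizer of each of its types. Its support therefore contains all their supports.

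Suppose that $n\red(T)<2^{q/2}$. By Lemma~\ref{lem:support}, there is a selector for which the trace of every non-virtual node contains fewer than $q$ variables in total. The adversary fails on none of these traces, so $T[\mu_0]\simeq T[\mu_1]$ by Lemma~\ref{lem:match}. By Lemma~\ref{lem:wl}, $T$ is not WL-expressive. The claim follows since $q=\Theta(N/\log^2N)=\Theta(n/\log^4n)$.
\end{proof}

\subsection{Computational Redundancy}\label{sec:comp}
A single known circuit can be evaluated in one pass over its gates. For Parts~2 and~3, the features will therefore also choose the order of the computation. In this section and the next, let $M=2^\ell$, $b=\ell^2$ and $h=\ell^4$, with a new value of $\ell=\Theta(\log n)$.

\paragraph{The template $H_2$.}
The $M$ bit strings of length $\ell$ are called \emph{sites}. A site $u$ \emph{precedes} $u'$ if $u'$ arises from $u$ by deleting the first bit and appending a bit. Each site has $\ell^2$ \emph{registers} of $h$ variables each.

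The variables of a site form a grid. Its rows correspond to the register variables of the site, and its columns to the register variables of the two preceding sites. Cell $(i,j)$ has a copy variable $\xi_{ij}$ and a sum variable $\zeta_{ij}$. The register variable of row $i$ is the last sum variable of this row, and $\xi_{0j}$ denotes the register variable corresponding to column $j$. The scopes are the sets $\{\xi_{ij},\xi_{i-1,j}\}$ and all subsets of $\{\zeta_{ij},\zeta_{i,j-1},\xi_{ij}\}$ that contain $\zeta_{ij}$, where $\zeta_{i0}$ is omitted. Thus values can be copied down the columns, and a row can add up any set of columns. This template has $\Theta(M\ell^{12})$ variables, each in $O(1)$ scopes.

\paragraph{Circuits along a random walk.}
Let $u_1,\dots,u_M$ be the consecutive substrings of length $\ell$ of a uniformly random string of $M+\ell-1$ bits. Sites at positions that are pairwise at least $\ell$ apart are independent and uniform. The walk is \emph{admissible} if it visits no site more than $\ell^2$ times. If it is not admissible, some site occurs $\ell$ times within one residue class of positions modulo $\ell$. This has probability at most $\ell M\binom M\ell M^{-\ell}\le\ell M/\ell!=o(1)$.

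For an admissible walk, we give each position $s$ its own register $r_s$ at the site $u_s$. Given invertible matrices $A_2,\dots,A_M\in\F^{h\times h}$, we form a circuit with $M$ disjoint \emph{blocks}. Block~$1$ consists of the variables of $r_1$, which have no predecessors. For $s>1$, block $s$ computes $r_s=A_sr_{s-1}$ in the grid of $u_s$. It consists of the copy variables in the columns of $r_{s-1}$ and the sum variables in the rows of $r_s$. The output $o$ is the first variable of $r_M$.

If we set $r_1=z\in\F^h$ and evaluate the other gates, every gate $y$ takes a value $g_y(z)$ that is linear in $z$. These values satisfy all equations of $\Phi_1$, except possibly those of block~$1$ and $o=1$. The next lemma says that few gates cannot be linearly related across a block that they skip. It is proved in Appendix~\ref{app:matrices}.

\begin{lemma}\label{lem:indep}
For large $M$ and every admissible walk, the matrices can be chosen with the following property. Let $Y$ be a set of at most $b+1$ gates that avoids block $s$. Then the span of the forms $g_y$ with $y\in Y$ before block $s$ and the span of those with $y\in Y$ after block $s$ intersect only in $0$.
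\end{lemma}

We fix such matrices for each admissible walk. An inconsistency can then be found only by following the whole walk, in the following sense.

\begin{definition}[Sweep]
Let $K_1,\dots,K_L$ be sets of sites. A \emph{sweep} is a sequence of pairs $(i,s)$, each consisting of a time $i\le L$ and a position $s\le M-1$ with $u_s\in K_i$. It starts at position $M-1$ and ends at position $1$. Each step either changes the position by one or increases the time by one.
\end{definition}

\begin{lemma}\label{lem:sweep}
For every admissible walk there is an adversary with the following property. Suppose that it fails on a sequence $Q_1,\dots,Q_L$ of sets of size at most $b$. Let $K_i$ be the set of sites that contain a variable of $Q_i$. Then $K_1,\dots,K_L$ admit a sweep.
\end{lemma}
\begin{proof}
Let $B_i$ be the set of positions whose block meets $Q_i\cup\{o\}$. Its maximal intervals are called \emph{runs}. Put $D_0=\emptyset$, and let $D_i$ be the union of the runs of $B_i$ that meet $D_{i-1}\cup\{M\}$.

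Choose $z_0$ with $g_o(z_0)=1$, which is possible since the matrices are invertible. Given $z_{i-1}$, choose $z_i$ such that, for all gates $y\in Q_i\cup\{o\}$,
\[
g_y(z_i)=\begin{cases}g_y(z_{i-1})&\text{if the block of $y$ is in $D_i$,}\\ 0&\text{otherwise.}\end{cases}
\]
To see that $z_i$ exists, consider for each run the span of the forms of those gates of $Q_i\cup\{o\}$ that lie in it. Any two runs are separated by a block that avoids $Q_i\cup\{o\}$. By Lemma~\ref{lem:indep}, the sum of these spans is direct. The requirements on a single run are met by $z_{i-1}$ or by $0$, so all requirements can be met together.

The adversary answers $\alpha_i(y)=g_y(z_i)$. This is consistent on each gate $y\in Q_{i-1}\cap Q_i$. If the block of $y$ is in $D_i$, its value is kept by definition. Otherwise the block was not in $D_{i-1}$ either, and both values are zero.

Since $M\in D_i$, we always have $g_o(z_i)=1$. The adversary can thus fail only by giving value $1$ to a gate of block~$1$, which requires $1\in D_L$. By induction on $i$, every pair $(i,s)$ with $s\in D_i$ is reachable from a pair with position $M$ by the steps allowed in a sweep, using only pairs $(i',s')$ with $s'\in B_{i'}$. Take such a route to $(L,1)$. Its part after the last visit to position $M$ is a sweep, because $s'\in B_{i'}$ and $s'<M$ imply $u_{s'}\in K_{i'}$.
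\end{proof}

If $\dg(T)\le n^c$ and $n$ is large, then $\dg(T)\,2^{-b/2}<1$. By Lemma~\ref{lem:support}, we can fix a selector for which all types have supports of size at most $b$. We write $K(w)$ for the set of at most $b$ sites that meet the support of the type $w$. These sets do not depend on the walk.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~2]
Let $r=\lfloor(M-1)/\ell\rfloor$ and suppose that $L=\dg(T)\le rM/(10b)$. Fix a selector as above. List the types as $w_1,\dots,w_L$ in order of nonincreasing height. The types on every path from the root form a subsequence of this list.

Suppose that some trace admits a sweep. The sweep first visits the positions $r\ell,(r-1)\ell,\dots,\ell$ in this order. Hence there are indices $i_r\le\dots\le i_1$ with $u_{j\ell}\in K(w_{i_j})$ for all $j$. These $r$ sites are independent and uniform. The probability that such indices exist is therefore at most
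\[
\binom{L+r}{r}\Bigl(\frac bM\Bigr)^r\le\Bigl(\frac{e(L+r)b}{rM}\Bigr)^r\le\Bigl(\frac e{10}+\frac{eb}M\Bigr)^r=o(1).
\]
So there is an admissible walk for which no trace admits a sweep. Lemmas~\ref{lem:sweep} and~\ref{lem:match} give $T[\mu_0]\simeq T[\mu_1]$, and $T$ is not WL-expressive by Lemma~\ref{lem:wl}. Finally, $rM/(10b)=\Omega(M^2/\ell^3)=\tilde\Omega(n^2)$.
\end{proof}

\subsection{Oversquashing}\label{sec:squash}
A larger DAG may contain paths that follow the walk. We show that these paths carry an exponentially small share of the total sensitivity. The counting argument above no longer suffices, since a trace of length $M^2$ can contain every walk as a subsequence. We now use the fact that a sweep must occupy some site at every intermediate time.

\begin{lemma}\label{lem:rare}
Let $c$ be a fixed positive integer and $L\le M^c$. Fixed sets $K_1,\dots,K_L$ of at most $b$ sites each admit a sweep of the random walk with probability at most $2^{-\Omega_c(M)}$.
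\end{lemma}
\begin{proof}
Arrange the times $1,\dots,L$ in a balanced binary search tree, and count each time among its own ancestors. Let $K_i^*$ be the union of the sets $K_{i'}$ over all ancestors $i'$ of $i$. Then $|K_i^*|\le b(c\ell+1)$. A contiguous part of a sweep \emph{traverses} an interval $J$ of positions if it stays in $J$ and visits both ends of $J$. Such a part contains a traversal of every subinterval of $J$.

We claim that a traversal of an interval $J$ with $|J|\ge4^j\ell$ contains $j$ pairs whose positions are pairwise at least $\ell$ apart and whose times lie on one branch of the search tree. This is trivial for $j=0$. For $j\ge1$, the times of the traversal form an interval, so one of them is an ancestor of all the others. Take a pair $(i,s)$ with this time. Removing from $J$ the positions at distance less than $\ell$ from $s$ leaves a subinterval of length at least $(4^j\ell-2\ell)/2\ge4^{j-1}\ell$. Applying the induction hypothesis to a traversal of this subinterval and adding $(i,s)$ proves the claim.

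Set $j=2c+2$. In $\{1,\dots,M-1\}$, choose $r=\lfloor(M-1)/(2\cdot4^j\ell)\rfloor$ intervals of length $4^j\ell$ at mutual distance at least $\ell$. A sweep traverses all of them. By the claim, each interval then has a time $i$ and $j$ positions, pairwise at least $\ell$ apart, whose sites lie in $K_i^*$. For any fixed choice of these times and positions, the $jr$ sites are independent and uniform. For large $M$ we have $4^j\ell\cdot b(c\ell+1)\le\sqrt M$. The probability of a sweep is therefore at most
\[
\Bigl(L\,(4^j\ell)^j\Bigl(\frac{b(c\ell+1)}M\Bigr)^j\Bigr)^r\le\bigl(M^{c-j/2}\bigr)^r=2^{-\ell r}=2^{-\Omega_c(M)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~3]
We may assume that $c$ is an integer. Fix a selector for which all supports have size at most $b$. The types on a path from the root are distinct, so every trace has length at most $\dg(T)\le n^c\le M^{2c}$. By Lemma~\ref{lem:rare}, each trace admits a sweep with probability at most $\varepsilon=2^{-\Omega_c(M)}$.

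The non-virtual nodes whose trace admits a sweep thus have expected total influence at most $\varepsilon Z(T,p)$. By Markov's inequality, their total influence is at most $2\varepsilon Z(T,p)$ with probability at least $1/2$. In particular, this holds for some admissible walk. For the circuit of this walk, Lemmas~\ref{lem:sweep} and~\ref{lem:match} give
\[
\|\out(\mu_0)-\out(\mu_1)\|\le2\varepsilon Z(T,p)
\]
for every network obeying $p$. By Lemma~\ref{lem:wl}, WL distinguishes $\mu_0$ and $\mu_1$. The claim follows since $M=\tilde\Omega(n)$.
\end{proof}

\subsection{Tightness and Consequences for Expressivity}\label{sec:tight}
Standard message passing nearly attains all three bounds.

\begin{proposition}
On graphs of bounded degree, let $T$ consist of the unfolding trees of height $2n$, joined by a virtual root. Then $T$ is WL-expressive, $\red(T)\le2^{O(n)}$ and $\dg(T)=O(n^2)$. For $p\equiv1$, some network obeying $p$ separates all WL-distinguishable feature maps by at least $2^{-O(n)}Z(T,p)$.
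\end{proposition}
\begin{proof}
The trees determine the stable WL colors and have $2^{O(n)}$ nodes. Below the root, a type is determined by a vertex and a remaining height. Let each node output a unit vector that identifies the isomorphism class of its subtree in $T[\mu]$, and use the maximum norm. The left side of Eq.~\eqref{eq:lip} is then at most one, and the right side is at least one unless the arguments coincide. Distinguishable inputs have output distance one, while $Z(T,p)\le2^{O(n)}$.
\end{proof}

Part~3 needs a restriction on the size of the DAG, as averaging over the group shows. Give the root one virtual child for each $\gamma\in\Aut(G)$, with weight $1/|\Aut(G)|$. Give this child a leaf representing $\gamma(v)$ for each vertex $v$, with edge label $v$ and weight one. Each child can output a unit vector that identifies $(G,\mu)$ up to isomorphism, and the root takes the mean. Then $Z(T,p)=n$, and non-isomorphic inputs have output distance one. The tree has $O(n|\Aut(G)|)$ nodes, which is $2^{O(n)}$ for connected graphs of bounded degree.

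Part~1 also bounds the number of layers, although the graphs have small diameter. As a special case, it refutes the conjecture of~\cite[Section~4.4]{bause}.

\begin{corollary}
On the graphs of Theorem~\ref{thm:main}, every WL-expressive invariant tree with polynomially many children per node has height $\Omega(n/\log^5n)$. The $k$-NTs of any height fail to match WL on the graph level unless $k=\Omega(n/\log^4n)$.
\end{corollary}
\begin{proof}
A tree of the first kind with height $i$ has $n^{O(i)}$ nodes. On these graphs, a $k$-NT has bounded branching and height at most $k+O(\log n)$, so it has $2^{O(k+\log n)}$ nodes. Both statements follow from Part~1.
\end{proof}

\section{Conclusion}
We have shown that the redundancy of message passing is, in the worst case, required for its expressivity. Among all invariant computation trees that match WL on graphs of bounded degree, unfolding trees are nearly optimal in both information redundancy and DAG size. Among DAGs of polynomial size, they are also nearly optimal with respect to oversquashing.

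The bounds are asymptotic, and we have not optimized their logarithmic factors. They do not exclude gains on particular datasets or on graphs with few automorphisms. They also do not apply to methods that break symmetry, for example by random identifiers, or that build the computation graph from the features. Color refinement itself can use the features to schedule its work and then takes time $O((n+m)\log n)$ on graphs with $m$ edges~\cite{bbg}. A general method that removes either kind of redundancy while retaining the expressivity of WL must use one of these two options. It remains open whether exponential oversquashing persists for DAGs of subexponential size.

\appendix
\section{Filling the Slots}\label{app:random}
\begin{proof}[Proof of Lemma~\ref{lem:random}]
Fill all slots independently and uniformly from their intervals.

For (a), fix a sequence of length $r$ and reveal its equations in order. Given the earlier equations, the probability that $s_i$ is threatened is at most
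\[
(\ell+1)\,2^d\delta^{d/2}=(\ell+1)N^{-9}\le N^{-8}.
\]
At least $r/2$ terms are thus threatened with probability at most $2^rN^{-4r}$. There are at most $N^r$ sequences, and $\sum_{r\ge1}(2N^{-3})^r=o(1)$.

For (b), fix a set $C$ of size $r$ and scales $j(s)$ for $s\in C$. Call the $rd$ slots of these scales \emph{designated}. Reveal the other slots of the equations from $C$ first, and then the designated slots one at a time. At each step, let $R$ consist of $C$ and all contents revealed before. A designated slot is a \emph{collision} if its interval is light in $R$ and its content lies in $R$. Given the past, this has probability at most $\delta$.

Suppose that (b) fails for this choice of $C$ and scales. Since $R\subseteq W(C)$, the lightness condition holds at every step. Moreover, at least $rd/2$ designated slots are not private. Group these slots by their content. If the content is in $C$ or in a slot that is not designated, all slots of the group are collisions. Otherwise the group has at least two slots, and all but the first are collisions. So there are at least $rd/4$ collisions, which has probability at most $2^{rd}\delta^{rd/4}=N^{-3r}$. There are at most $(N(\ell+1))^r\le N^{2r}$ choices of $C$ and scales, and $\sum_{r\ge1}N^{-r}=o(1)$.

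Both properties therefore hold with probability $1-o(1)$.
\end{proof}

\section{Choosing the Matrices}\label{app:matrices}
\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Choose $A_2,\dots,A_M$ independently and uniformly among the invertible matrices. The sets of gates forming the blocks do not depend on this choice. If the property fails, there are a position $1<s<M$ and sets $Y^-$ and $Y^+$ of gates before and after block $s$, with $|Y^-|+|Y^+|\le b+1$, such that
\[
\sum_{y\in Y^-}g_y=\sum_{y\in Y^+}g_y\ne0 .
\]

Fix $s$, $Y^-$ and $Y^+$, and condition on all matrices except $A_s$. Since the earlier matrices are invertible, the left side is a fixed linear form $g^-$ in the value of $r_{s-1}$, and this value ranges over all of $\F^h$. The right side is a fixed linear form $g^+$ in the value of $r_s$. The equation thus says that $g^+\circ A_s=g^-\ne0$. This is impossible if $g^+=0$. Otherwise $g^+\circ A_s$ is a uniformly random nonzero form, so the probability is at most $1/(2^h-1)$.

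There are $2^{O(\ell)}$ gates, and hence $2^{O(b\ell)}=2^{O(\ell^3)}$ choices of $s$, $Y^-$ and $Y^+$. Since $h=\ell^4$, the property fails with probability $o(1)$.
\end{proof}
\end{document}
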